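\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Cclosed}{\overline{\mathcal{C}}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of closure for FDR control:\\ exact recovery from one constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closure principle of Xu, Fischer and Ramdas has two parts. First, a procedure controls the false discovery rate (FDR) if and only if it is certified by e-values for the intersection hypotheses. Second, these e-values can be chosen so that the most powerful certified procedure is exactly the original one. We prove both parts in a few lines, and then treat general error metrics and post-hoc levels. The simplification lies in the second part, where a single constraint replaces a case analysis over competing discovery sets. For the first part we only condense the known argument. We also show that, for a post-hoc valid procedure given by adjusted p-values, closing its own post-hoc e-values adds no discoveries at any level.
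\end{abstract}

\tableofcontents

\section{Introduction}

Closed testing \citep{marcus1976} reduces control of the familywise error rate (FWER) to testing intersection hypotheses. \citet{xfr2025} and, in parallel, \citet{goeman2025} found its counterpart for the FDR \citep{bh1995}, with e-values in place of tests. The two works were merged in \citet{xu2025merged}. This note gives a short, self-contained proof of all three closure theorems of \citet{xfr2025}.

\paragraph{Problem setup.}
Let $\Hcal_1,\dots,\Hcal_K$ be subsets of a statistical model. For $A\subseteq[K]\coloneqq\{1,\dots,K\}$, put $\Hcal_A\coloneqq\bigcap_{j\in A}\Hcal_j$. For a statistic $Z$ with values in $[0,\infty]$, put $\expect_A[Z]\coloneqq\sup_{P\in\Hcal_A}\expect_P[Z]$. Empty suprema are $0$.

A family $E=(E_A)_{A\subseteq[K]}$ of such statistics is an \emph{e-collection} if $\expect_A[E_A]\le1$ for every $A$. We write $L\le E$ if $L_A\le E_A$ for every $A$. Relations between random objects are meant to hold at every data point. Since expectation is monotone, every family $L$ of nonnegative statistics satisfies
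\begin{equation}\label{eq:mono}
L\text{ is an e-collection}
\quad\Longleftrightarrow\quad
L\le E\text{ for some e-collection }E,
\end{equation}
where for the forward implication one takes $E=L$.

Fix $\alpha\in[0,1]$. To include $\alpha=0$, we set $0/0\coloneqq0$ and $x/0\coloneqq\infty$ for $x>0$. Then $\expect_A[Z]\le\alpha$ is always equivalent to $\expect_A[Z/\alpha]\le1$.

\paragraph{FDR control and e-closed procedures.}
The false discovery proportion of $S\subseteq[K]$ relative to $A$ is $\FDP_A(S)\coloneqq|A\cap S|/(|S|\vee1)$. A \emph{discovery procedure} is a measurable, data-dependent set $R\subseteq[K]$. It \emph{controls the FDR} at level $\alpha$ if
\begin{equation}\label{eq:fdr}
\expect_A[\FDP_A(R)]\le\alpha\qquad\text{for all }A\subseteq[K].
\end{equation}
This agrees with the usual definition, because $P\in\Hcal_A$ means that $A$ is contained in the set of true nulls under $P$, and $\FDP_A$ increases with $A$. Define
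\begin{equation}\label{eq:candidates}
L(S)\coloneqq\left(\frac{\FDP_A(S)}{\alpha}\right)_{A\subseteq[K]},
\qquad
\Cclosed_\alpha(E)\coloneqq\{S\subseteq[K]:L(S)\le E\}.
\end{equation}
The members of $\Cclosed_\alpha(E)$ are the \emph{candidate} discovery sets. A procedure is \emph{e-closed} for an e-collection $E$ if it always outputs a candidate.

\paragraph{Contributions.}
\begin{itemize}
\item We prove exact recovery by reading one of the $2^K$ constraints in \eqref{eq:candidates}, the same one for every competing set (Theorem~\ref{thm:fdr}(b)). The argument has no cases and compares no cardinalities. It replaces an incorrect step of the original proof, and applies unchanged to the FWER and the per-family error rate (Theorem~\ref{thm:general}(b)).
\item We obtain necessity and sufficiency, for every error metric and for post-hoc levels, as instances of \eqref{eq:mono}. Here we fall short of a different or essentially simpler argument: the mechanism is that of \citet[Theorem~6]{xu2025merged} and \citet[Theorem~2.1]{bai2026}. Remark~\ref{rem:minimal} shows that its one ingredient cannot be removed.
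\item We sharpen the post-hoc theorem, for procedures given by adjusted p-values, to exact recovery at all levels (Proposition~\ref{prop:posthoc}).
\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:fdr} proves the principle for the FDR, and Section~\ref{sec:general} for general error metrics. Section~\ref{sec:extensions}, which neither proof needs, treats the closed eBH and closed BY procedures and post-hoc recovery. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{The closure principle for FDR control}\label{sec:fdr}

The following statement contains Proposition~1 and Theorem~1 of \citet{xfr2025}.

\begin{theorem}\label{thm:fdr}
Let $R$ be a discovery procedure.
\begin{enumerate}
\item[(a)] $R$ controls the FDR at level $\alpha$ if and only if it is e-closed for some e-collection. In that case, $L(R)$ is such an e-collection.
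\item[(b)] $R$ is the largest member of $\Cclosed_\alpha(L(R))$ under inclusion.
\end{enumerate}
Hence every FDR controlling procedure $R$ equals the dominant e-closed procedure for $L(R)$.
\end{theorem}

\begin{proof}
(a) FDR control says that $L(R)$ is an e-collection, and being e-closed for $E$ says that $L(R)\le E$. So (a) is \eqref{eq:mono}.

(b) $R$ is a candidate since $L(R)\le L(R)$. For any candidate $S$, the constraint at $A=[K]\setminus R$ gives $\FDP_A(S)=0$, that is, $S\subseteq R$.
\end{proof}

\begin{remark}\label{rem:original}
The original proof derives (b) from the further claim that $\emptyset$ and $R$ are the only candidates. It separates the cases $|S|>|R|$ and $|S|<|R|$, and seeks a violated constraint for each $S$. In the first case it uses $A=(R\cap S)\cup A'$ with $\emptyset\ne A'\subseteq S\setminus R$. This constraint need not be violated: for $R=\{1\}$ and $S=\{1,2\}$, both FDPs equal $1$. The claim is nevertheless true for $\alpha>0$. A nonempty candidate $S$ lies in $R$ by (b), and the constraint at $A=S$ then gives $1\le|S|/|R|$, so $S=R$.
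\end{remark}

\section{The closure principle for general error metrics}\label{sec:general}

An \emph{error metric} $F$ assigns a loss $F_A(S)\in[0,\infty]$, possibly data-dependent, to all $A,S\subseteq[K]$. Consider any family of metrics $F^t$ with levels $\alpha_t\in[0,1]$, indexed by $t\in T$. A procedure now reports a data-dependent set $\Dcal$ of pairs $(t,S)$, from which the analyst may choose. In analogy with \eqref{eq:candidates}, define
\[
L_A(\Dcal)\coloneqq\sup_{(t,S)\in\Dcal}\frac{F^t_A(S)}{\alpha_t},
\qquad
\Cclosed(E)\coloneqq\left\{(t,S):\frac{F^t_A(S)}{\alpha_t}\le E_A\text{ for all }A\right\}.
\]
Call $\Dcal$ \emph{valid} if $\expect_A[L_A(\Dcal)]\le1$ for all $A$. As usual, we consider only procedures for which these suprema are measurable.

\begin{theorem}\label{thm:general}
Every procedure satisfies $\Dcal\subseteq\Cclosed(L(\Dcal))$. Moreover:
\begin{enumerate}
\item[(a)] $\Dcal$ is valid if and only if $\Dcal\subseteq\Cclosed(E)$ for some e-collection $E$. In that case, $L(\Dcal)$ is the smallest such e-collection.
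\item[(b)] Suppose that $F^t_A(S)=0$ holds exactly when $A\cap S=\emptyset$. Let $U$ be the union of the sets reported by $\Dcal$. Then $S\subseteq U$ for every $(t,S)\in\Cclosed(L(\Dcal))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the definition of a supremum, $\Dcal\subseteq\Cclosed(E)$ means $L(\Dcal)\le E$. This gives the first assertion and, with \eqref{eq:mono}, part (a). For (b), take $A=[K]\setminus U$. Then $L_A(\Dcal)=0$, which forces $F^t_A(S)=0$, that is, $S\subseteq U$.
\end{proof}

\paragraph{Recovering the earlier statements.}
Each is obtained by a choice of $T$ and $\Dcal$.
\begin{itemize}
\item \emph{One metric.} With one index $t$ and one reported set $R$, validity reads $\max_A\expect_A[F_A(R)]\le\alpha$, and $L_A(\Dcal)=F_A(R)/\alpha$. This gives Theorem~3 of \citet{xfr2025}.
\item \emph{Post-hoc valid procedures.} Take $T=[0,1]$, $F^\beta=\FDP$, $\alpha_\beta=\beta$ and $\Dcal=\{(\beta,R_\beta):\beta\in[0,1]\}$. Validity is post-hoc FDP control, and $L(\Dcal)$ has coordinates
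\begin{equation}\label{eq:posthoc}
\bar E_A\coloneqq\sup_{\beta\in[0,1]}\frac{\FDP_A(R_\beta)}{\beta}.
\end{equation}
If $\Dcal$ is valid, then $\bar E$ is an e-collection and $R_\alpha\in\Cclosed_\alpha(\bar E)$. Choosing any candidate that contains $R_\alpha$ therefore recovers or improves $R_\alpha$, and controls the FDR by Theorem~\ref{thm:fdr}(a). This is their Theorem~2.
\item \emph{Post-hoc choice of level and metric.} For an e-collection $E$, take $\Dcal=\Cclosed(E)$. By (a), the guarantee holds simultaneously over all levels, metrics and candidates.
\item \emph{Simultaneous control.} The proof does not use that $\Hcal_A$ is an intersection. Replace it by the set of distributions whose true nulls are exactly $A$, and take one metric with several reported sets. This gives Theorem~6 of \citet{xu2025merged}.
\end{itemize}

\begin{example}[Exact recovery for other metrics]
The condition in (b) holds for the FWER loss $\ind\{A\cap S\ne\emptyset\}$ and the per-family loss $|A\cap S|$. For these metrics too, a procedure reporting one set is recovered exactly. The condition cannot simply be dropped. For the $2$-FWER loss $\ind\{|A\cap S|\ge2\}$, every singleton is a candidate even when $R=\emptyset$.
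\end{example}

\begin{remark}\label{rem:minimal}
Property \eqref{eq:mono} is necessary for the principle. Replace the e-collections by any class $\mathcal V$ of families, and call $\Dcal$ valid if $L(\Dcal)\in\mathcal V$. Suppose that (a) holds for all metrics, and let $0\le L\le E\in\mathcal V$. For the metric $F_A(S)\coloneqq L_A$ at level $1$, any nonempty $\Dcal$ lies in $\Cclosed(E)$ and has $L(\Dcal)=L$. Hence $L\in\mathcal V$, so $\mathcal V$ satisfies \eqref{eq:mono}.
\end{remark}

\section{Extensions}\label{sec:extensions}

\paragraph{The closed eBH and closed BY procedures.}
For completeness, we derive the two main applications in \citet{xfr2025}, without claiming them as new. Let $\alpha>0$, and let $e_i$ be an e-value for $\Hcal_i$, meaning $e_i\ge0$ and $\expect_{\{i\}}[e_i]\le1$. A set $S$ is \emph{self-consistent} if $e_i\ge K/(\alpha|S|)$ for all $i\in S$. Unions of such sets are self-consistent, and the eBH procedure \citep{wang2022} outputs the largest one. Consider the e-collections
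\[
E^{\rm sum}_A\coloneqq\frac1K\sum_{i\in A}e_i,
\qquad
E^{\rm avg}_A\coloneqq\frac1{|A|\vee1}\sum_{i\in A}e_i .
\]
Order the hypotheses by decreasing e-value. Closed eBH outputs the longest initial segment that lies in $\Cclosed_\alpha(E^{\rm avg})$, so it controls the FDR by Theorem~\ref{thm:fdr}(a).

\begin{proposition}\label{prop:ebh}
The self-consistent sets are exactly the members of $\Cclosed_\alpha(E^{\rm sum})$. Closed eBH makes every discovery that eBH makes.
\end{proposition}

\begin{proof}
Both $L_A(S)$ and $E^{\rm sum}_A$ are additive in $A$. So $L(S)\le E^{\rm sum}$ holds if and only if it holds on singletons, where it is self-consistency. Since $E^{\rm sum}\le E^{\rm avg}$, the eBH set lies in $\Cclosed_\alpha(E^{\rm avg})$. It is an initial segment, because a self-consistent set stays self-consistent on adding an index whose e-value is at least that of one of its members.
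\end{proof}

The first assertion is deterministic, so it also applies to compound e-values. It thus gives the equality of compound eBH and compound closed eBH conjectured in \citet[Section~2.2]{xfr2025}. See also \citet[Section~5.3]{xu2025merged} on compound e-values.

For p-values $p_1,\dots,p_K$, let $\ell_K\coloneqq\sum_{k=1}^K1/k$ and use the calibrator of \citet{xwr2024},
\[
e_i\coloneqq\frac{K\,\ind\{p_i\le\alpha/\ell_K\}}{\alpha\,(\lceil K\ell_Kp_i/\alpha\rceil\vee1)}.
\]
This is a nonincreasing function of $p_i$ with integral $1$ on $[0,1]$, hence an e-value. For $k\in[K]$, we have $e_i\ge K/(\alpha k)$ if and only if $p_i\le\alpha k/(K\ell_K)$. Thus eBH on these e-values is the BY procedure \citep{by2001}. Closed BY, defined as closed eBH on them, contains it by Proposition~\ref{prop:ebh}.

\begin{example}[Both improvements can be strict]
Let $K\ge3$ and $\alpha(e_1,\dots,e_K)=(K,\dots,K,1,0)$. Then eBH makes $K-2$ discoveries, but $S=[K-1]$ lies in $\Cclosed_\alpha(E^{\rm avg})$. Indeed, $\alpha e_i\ge1$ on $S$ gives $\alpha E^{\rm avg}_A\ge|A\cap S|/(K-1)$ whenever $|A|\le K-1$, and $\alpha E^{\rm avg}_{[K]}=(K-1)^2/K\ge1$. The calibrator produces this vector on a box of p-values of positive volume, so the example also applies to BY. For $K=2$ and $\alpha(e_1,e_2)=(3/2,1/2)$, eBH rejects nothing while closed eBH rejects both hypotheses \citep{goeman2025}.
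\end{example}

\paragraph{Exact recovery at all levels.}
\citet{xfr2025} suggest that the larger e-values \eqref{eq:posthoc} can typically improve the procedure from which they are built. One constraint shows that this never happens for a procedure that thresholds adjusted p-values $q_i$.

\begin{proposition}\label{prop:posthoc}
Suppose that $R_\beta=\{i:q_i\le\beta\}$ for all $\beta\in[0,1]$, where $q_1,\dots,q_K$ are statistics with values in $[0,\infty]$. Then, for every $\alpha\in[0,1]$, the set $R_\alpha$ is the largest member of $\Cclosed_\alpha(\bar E)$ under inclusion.
\end{proposition}

\begin{proof}
$R_\alpha$ is a candidate by \eqref{eq:posthoc}. If $S\not\subseteq R_\alpha$, pick $i\in S$ with the largest $q_i$, so that $q_i>\alpha$. Whenever $i\in R_\beta$, we have $\beta\ge q_i$ and $R_\beta\supseteq S$. Hence
\[
\bar E_{\{i\}}\le\frac1{q_i|S|}<\frac1{\alpha|S|}=\frac{\FDP_{\{i\}}(S)}{\alpha},
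\]
and $S$ is not a candidate.
\end{proof}

The eBH procedures at levels $\beta\in[0,1]$, run on fixed e-values, have this form with $q_i=\min_{S\ni i}\max_{j\in S}K/(|S|e_j)$. So \eqref{eq:posthoc} adds no discoveries to eBH, whereas $E^{\rm avg}$ can.

\section{Related work}\label{sec:related}

\paragraph{Proofs of the closure principle.}
The principle, and the use of a procedure's normalized FDP as its e-collection, are due to \citet{xfr2025} and \citet{goeman2025}. The link between loss bounds and e-values appears earlier in \citet{grunwald2024}, and \citet{koning2026} gives it an axiomatic basis.

The simplest earlier proofs we know are those of \citet[Theorem~6]{xu2025merged} and \citet[Theorem~2.1]{bai2026}. The latter authors already allow arbitrary families of losses, and observe that a procedure is valid exactly when its normalized losses form an e-collection. Part (a) of our theorems is their argument written as one equivalence.

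\paragraph{Exact recovery.}
Those two theorems place a valid procedure among the candidates, but do not state that it is the largest one. That conclusion belongs to Theorem~1 of \citet{xfr2025}, whose proof is discussed in Remark~\ref{rem:original}.

The closest precedent for our step is in \citet{ignatiadis2024}. They recover any FDR controlling procedure by running eBH on compound e-values that vanish outside its discovery set. We use the same vanishing, directly on the set $[K]\setminus R$, so that neither eBH nor additivity of the loss is needed. A textbook treatment of the principle appears in \citet[Theorem~9.35]{ramdas2025}. We have not compared our proof with the one given there, and we claim no priority for so elementary a step.

\paragraph{Admissibility.}
Representing a procedure by e-values does not decide whether it can be improved. \citet{sun2026} study that question for procedures based on arbitrarily dependent e-values. Their complete class theorems go beyond the closure principle and are not reproved here.

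\section{Conclusion}\label{sec:conclusion}

The closure principle rests on two facts. A nonnegative family lying below an e-collection is an e-collection, which gives necessity and sufficiency for every error metric. The e-value that a procedure assigns to the set of hypotheses it did not reject is zero, which gives exact recovery. The first fact is shared with the earlier proofs and cannot be dispensed with. The second removes the case analysis from the original proof.

\end{document}
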